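# The optimal surrogate regret bound for cost-sensitive classification with example-dependent costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott (2011) proved surrogate regret bounds for classification with example-dependent costs, assuming a growth condition on the loss, a conditional tail bound on the costs, and optionally a margin condition. We determine the best possible bound. Our formula is exact for every loss and every value of the regret, and it allows general margin conditions and noise whose scale is an unbounded function of the pattern. Under Scott's distributional hypotheses it has a closed form, at small regret, for every calibrated convex margin loss. When the tail bound holds only unconditionally, we find the optimal exponent and leading constant. That exponent depends on the tail index, whereas the optimal exponent under a conditional tail bound does not.

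## 1 Introduction

In cost-sensitive classification with example-dependent costs, one is given a random pair $(X,Z)\in\mathcal X\times\mathbb R$ and a threshold $\gamma$. A decision function $f:\mathcal X\to\mathbb R$ guesses whether $Z$ exceeds $\gamma$ and pays $|Z-\gamma|$ when it is wrong. Its risk is
$$R_\gamma(f)=E\big[|Z-\gamma|1_{\{\operatorname{sign}f(X)\ne\operatorname{sign}(Z-\gamma)\}}\big].$$
For instance, $Z$ may be the gain from treating a patient and $\gamma$ the price of the treatment.

Algorithms usually replace the indicator by a loss $L$ with partial losses $L_1,L_{-1}$, and minimize
$$R_{L_\gamma}(f)=E\big[(Z-\gamma)_+L_1(f(X))+(\gamma-Z)_+L_{-1}(f(X))\big].$$
Write $\mathcal E(f)$ and $\mathcal E_L(f)$ for the excess of these two risks over their infima. A surrogate regret bound is an inequality $\Psi(\mathcal E(f))\le\mathcal E_L(f)$ with $\Psi$ invertible.

Scott (2011, Theorems 3 and 4) obtained such bounds for losses with a growth exponent $s$. If the conditional tails of $Z$ about its conditional mean decay like $t^{-\beta}$, and the margin exponent is $\alpha$, his $\Psi(\epsilon)$ is of order $\epsilon^{1+\beta(s-1)(1-\alpha)}$ near zero. Later work, reviewed in Section 2, supplies other sufficient conditions. To our knowledge, the optimal $\Psi$ under tail and margin conditions has not been identified.

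Our main result, Theorem 1, identifies it:
$$\Psi(\epsilon)=\inf\Big\{\int_0^\epsilon g(r(u))\,du\ :\ r\ge0\text{ nonincreasing},\ \int_0^u r\le\Omega(u)\text{ for all }u\le\epsilon\Big\}.$$
The function $g$ is computed from the loss and the shape of the noise. The concave function $\Omega$ combines the margin condition with the scale of the noise. The loss need not be convex, continuous or symmetric, and no growth condition is imposed.

Theorem 2 evaluates the infimum. For example, take the least squares loss, conditional tails at most $Ct^{-2}$, and the margin condition with constant $c$ and exponent $\alpha<1$. For all small $\epsilon$ the optimal bound is exactly
$$\Psi(\epsilon)=\frac{2\epsilon^2}{\epsilon+4c\sqrt C\,\epsilon^\alpha},$$
where Scott's bound has order $\epsilon^{3-2\alpha}$. Theorem 3 treats unconditional tail bounds, for which the optimal order is $\epsilon^{s-\alpha(s-1)(1-1/\beta)}$.

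Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2 Related Problems

**Cost-insensitive classification.** Zhang (2004) and Bartlett et al. (2006) developed surrogate regret bounds for constant costs, and Steinwart (2007) gave a general theory. The $\psi$-transform of Bartlett et al., a convex envelope, is optimal when the distribution is unrestricted. They also obtained faster rates under the margin condition of Tsybakov (2004). Mao et al. (2025) improved the constant in those rates using Hölder's inequality with instance-dependent factors. The power-law inequalities in Corollary 2 are within reach of such arguments. Our contribution is the exact bound, together with distributions showing that it cannot be improved. In our setting, convex envelopes do not always give that bound.

**Weighted classification and treatment rules.** Reweighting the distribution by $|Z-\gamma|$ turns our problem into a cost-insensitive one (Zadrozny et al., 2003; Kitagawa et al., 2021). Consequently, every calibrated loss has some bound in terms of $E|Z-\gamma|$. In outcome weighted learning, Zhao et al. (2012) treated the hinge loss. Zhou and Kosorok (2017, Theorem 2.3) obtained the exponent $1/s$ for a class of convex losses, given a bound on the mean cost. Wang (2026, Theorem 2.5) treated general margin losses, given a uniform bound on the conditional mean cost. These last two theorems do not use a margin condition. They also depend on the size of the costs, which Scott's hypotheses and ours leave unrestricted.

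**Optimization under majorization.** Variational problems like the one above arise in Bayesian persuasion (Kleiner et al., 2021). Theorem 2(3) is a version, for our inequality constraint, of the optimality of upper censorship (Kolotilin et al., 2022). The reduction of the regret problem to this form rests on the separation theorem of Frank (1982). The composition that defines $\Omega$ resembles the composition of trade-off functions in group privacy (Dong et al., 2022).

## 3 Surrogate Regret Bounds

Throughout, $E|Z|<\infty$ and $\operatorname{sign}(0)=-1$. A loss is any pair of measurable functions $L_1,L_{-1}:\mathbb R\to[0,\infty)$. Put
$$h(x)=E[Z\mid X=x],\qquad\Delta(x)=|h(x)-\gamma|,\qquad w(x)=E\big[|Z-\gamma|\mid X=x\big].$$
For $A\subseteq\mathcal X$ we abbreviate $P(X\in A)$ to $P(A)$, and we omit the argument $X$ inside expectations.

Let $C_L(\eta,t)=\eta L_1(t)+(1-\eta)L_{-1}(t)$ and $C_L^*(\eta)=\inf_tC_L(\eta,t)$. For $\theta\in(0,1]$ and $y=\pm1$, define
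$$H^y(\theta)=\inf_{t:\operatorname{sign}(t)\ne y}C_L\big(\tfrac{1+y\theta}2,t\big)-C_L^*\big(\tfrac{1+y\theta}2\big),\qquad H(\theta)=\min_{y=\pm1}H^y(\theta).$$
Call $L$ *calibrated* if $H>0$ on $(0,1]$. This is the usual notion when the partial losses are continuous at zero. The loss enters our bound through
$$G(v)=\min_{1\le v'\le v}v'H(1/v'),\qquad v\ge1.$$

For comparison, we list Scott's conditions, with (A) expressed through $H$.

**(A)** $H(\theta)\ge k\theta^s$ on $(0,1]$, where $k>0$ and $s\ge1$.

**(B)** $P(|Z-h(x)|\ge t\mid X=x)\le Ct^{-\beta}$ for all $x$ and $t>0$, where $\beta>1$.

**(C)** $P(|Z-h(x)|\ge t\mid X=x)\le Ce^{-C't^2}$ for all $x$ and $t>0$.

**(D)** $P(\operatorname{sign}f(X)\ne\operatorname{sign}(h(X)-\gamma))\le c\,\mathcal E(f)^\alpha$ for all $f$, where $\alpha\in(0,1]$.

We also allow $\alpha=0$, $c=1$, meaning that no margin condition is imposed.

We replace these by two more general conditions, specified by three objects:

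- a continuous, concave, nondecreasing function $\kappa:[0,\infty)\to[0,1]$ that attains the value 1;
- a continuous, concave, nondecreasing function $S:[0,1]\to[0,\infty)$ with $S(1)>0$;
- a family $\mathcal N$ of mean-zero laws, closed under $U\mapsto aU$ for $|a|\le1$, with $m_1:=\sup_{U\in\mathcal N}E|U|\in(0,\infty)$.

**(M)** $P(A)\le\kappa(E[1_A\Delta])$ for all measurable $A$.

**(N)** There is a measurable $\sigma:\mathcal X\to[0,\infty)$ with $E[1_A\sigma]\le S(P(A))$ for all measurable $A$, such that for almost every $x$ the conditional law of $Z-h(x)$ is that of $\sigma(x)U$ for some $U\in\mathcal N$.

Condition (D) is (M) with $\kappa(u)=\min(1,cu^\alpha)$. When $S(a)=a$, condition (N) says that the conditional noise laws lie in $\mathcal N$, so it includes (B) and (C). Other choices of $S$ allow unbounded noise scales.

For $\epsilon\ge0$, the *optimal bound* is
$$\Psi(\epsilon)=\inf\{\mathcal E_L(f):\mathcal E(f)\ge\epsilon\},$$
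where the infimum is over all spaces $\mathcal X$, all distributions satisfying (M) and (N), and all $f$. It is the largest nondecreasing function for which $\Psi(\mathcal E(f))\le\mathcal E_L(f)$ holds throughout this class.

Define
$$m(r)=\sup_{U\in\mathcal N}E|1+rU|\quad(r\ge0),\qquad g=G\circ m,\qquad\Omega=S\circ\kappa.$$
Let $\mathcal R(\epsilon)$ be the set of nonincreasing $r:(0,\epsilon)\to[0,\infty)$ with $\int_0^ur\le\Omega(u)$ for all $u\le\epsilon$.

**Theorem 1.** *For every loss $L$, all $\kappa,S,\mathcal N$ as above, and every $\epsilon>0$,*
$$\Psi(\epsilon)=\inf_{r\in\mathcal R(\epsilon)}\int_0^\epsilon g(r(u))\,du.\tag{1}$$
*The infimum defining $\Psi$ is unchanged if $\mathcal X$ is required to be finite. Moreover, $\Psi$ is convex and continuous, and $\Psi(0)=0$.*

Thus the margin condition and the noise scale matter only through the composition $S\circ\kappa$. The next result evaluates (1). We write $g^{**}$ for the closed convex envelope of $g$ on $[0,\infty)$, and $\Omega'$ for the right derivative of $\Omega$.

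**Theorem 2.** *Let $\epsilon>0$ and $\bar r=\Omega(\epsilon)/\epsilon$.*

1. *For every loss,*
$$\tfrac12\epsilon\,g(2\bar r)\le\epsilon\,g^{**}(\bar r)\le\Psi(\epsilon)\le\epsilon\,g(\bar r),$$
*and $\Psi(\epsilon)>0$ if and only if $g(\bar r)>0$. Calibration is sufficient for $\Psi$ to be invertible. It is also necessary if $\Omega(u)/u\to\infty$ as $u\downarrow0$.*
2. *If $g$ is convex on some half-line $[r_1,\infty)$, there is an $r_2$, depending only on $g$, such that $\Psi(\epsilon)=\epsilon g(\bar r)$ whenever $\bar r\ge r_2$. If $g$ is convex everywhere, one may take $r_2=0$.*
3. *If $g$ is concave on $[0,r_0]$ and convex on $[r_0,\infty)$ for some $r_0\ge0$, then*
$$\Psi(\epsilon)=\inf_{0<u\le\epsilon}\Big\{u\,g\Big(\frac{\Omega(u)}u\Big)+\int_u^\epsilon g(\Omega'(v))\,dv\Big\}.\tag{2}$$

To apply these results we need $m$. Let $V$ be uniform on $(0,1)$. Let $q\ge0$ be nonincreasing on $(0,1)$ with $0<\int_0^1q<\infty$, and define $\tau$ by $\int_0^\tau q=\frac12\int_0^1q$. Let $\mathcal N_q$ consist of the mean-zero laws with $P(|U|\ge t)\le P(q(V)\ge t)$ for all $t>0$.

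**Proposition 1.** *For the mean-zero laws with $E|U|\le1$, we have $m(r)=1+r$. For those with $EU^2\le1$, we have $m(r)=\sqrt{1+r^2}$. For $\mathcal N_q$,*
$$m(r)=1+2\int_0^\tau(rq(a)-1)_+\,da.$$

Conditions (B) and (C) are (N) with $S(a)=a$ and $\mathcal N=\mathcal N_q$, where respectively
$$q(a)=(C/a)^{1/\beta},\qquad q(a)=\sqrt{(\log(C/a))_+/C'}.\tag{3}$$
For (B), $\tau=2^{-\beta/(\beta-1)}$ and $\int_0^1q=\beta C^{1/\beta}/(\beta-1)$. This gives the optimal form of Scott's Theorems 3 and 4.

**Corollary 1.** *Consider the distributions satisfying (D) together with (B), or together with (C), with fixed constants.*

1. *If $L$ is a calibrated convex margin loss and $\alpha<1$, then for all sufficiently small $\epsilon>0$,*
$$\Psi(\epsilon)=W\,H(\epsilon/W),\qquad W=(1-2\tau)\epsilon+c\,\epsilon^\alpha\int_0^1q.$$
2. *If $\alpha=1$, then $\Psi(\epsilon)=g(c)\epsilon$ for every loss and all $\epsilon\le1/c$.*
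3. *Under (B), formula (2) holds for all $\epsilon$ and $\alpha$ for the least squares, truncated least squares, exponential and logistic losses.*

Bounded conditional variance, $\operatorname{Var}(Z\mid X)\le\sigma_0^2$, corresponds to the second family in Proposition 1 with $S(a)=\sigma_0a$. For the exponential loss, $g(r)=\sqrt{1+r^2}-r$ is convex. With no margin condition, the optimal bound therefore reads
$$\mathcal E(f)\le\sqrt{\mathcal E_L(f)^2+2\sigma_0\,\mathcal E_L(f)}.$$

For least squares, $g(r)=(1+r^2)^{-1/2}$ is strictly concave on $[0,1/\sqrt2]$. Take $\sigma_0=1/2$. Then (1) gives $\Psi(1)=g^{**}(1/2)$ if $\kappa\equiv1$, and the strictly larger value $g(1/2)$ if $\kappa(u)=\min(1,u)$. In both cases $\bar r=1/2$. So even for a convex loss, no formula in $\epsilon$ and $\bar r$ alone can replace (1).

Conditions (B) and (C) must hold uniformly in $x$. This excludes simple heteroscedastic models, such as Gaussian noise multiplied by an unbounded feature. We next assume only an unconditional bound.

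**(E)** $P(|Z-h(X)|\ge t)\le P(q(V)\ge t)$ for all $t>0$.

**Theorem 3.** *Let $\Psi_q$ be the optimal bound over distributions satisfying (M) and (E). Put $\Omega(\epsilon)=\int_0^{\kappa(\epsilon)}q$ and $\bar r=\Omega(\epsilon)/\epsilon$. For every loss and $\epsilon>0$,*
$$\epsilon\,G^{**}(1+\bar r)\le\Psi_q(\epsilon)\le\epsilon\,G(\max(1,\bar r)),$$
*where the envelope is taken on $[1,\infty)$. Suppose also that $L$ is calibrated, that $H(\theta)\sim k\theta^s$ as $\theta\downarrow0$ with $k>0$ and $s>1$, and that $\bar r\to\infty$ as $\epsilon\downarrow0$. Then*
$$\Psi_q(\epsilon)\sim k\,\epsilon^s/\Omega(\epsilon)^{s-1}\qquad(\epsilon\downarrow0).$$

Under (D), the first $q$ in (3) gives
$$\Psi_q(\epsilon)\sim k\Big(\frac{\beta-1}{\beta\,C^{1/\beta}c^{1-1/\beta}}\Big)^{s-1}\epsilon^{\,s-\alpha(s-1)(1-1/\beta)}.$$
For $\alpha>0$, the second gives the order $\epsilon^{s-\alpha(s-1)}(\log(1/\epsilon))^{-(s-1)/2}$. In neither case does $\alpha=1$ yield a linear bound.

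The polynomial exponents remain optimal if the constants are allowed to depend on the distribution.

**Corollary 2.** *Assume (A) with $s>1$, and (D). Put $\nu=s-\alpha(s-1)$ if (B) or (C) is assumed. Put $\nu=s-\alpha(s-1)(1-1/\beta)$ if instead (E) is assumed with $q(a)=(C/a)^{1/\beta}$. There are $K_1,K_2>0$, depending only on the constants in the assumptions, such that*
$$\mathcal E(f)\le K_1\mathcal E_L(f)^{1/\nu}\quad\text{whenever }\mathcal E_L(f)\le K_2.$$
*If $\alpha>0$ and $H(\theta)\le k'\theta^s$ on $(0,1]$ for some $k'$, then in each case there is a single distribution satisfying the assumptions for which no exponent larger than $1/\nu$ is valid.*

Finally, we address a question in Scott's concluding section. Let $H_L(\eta)=\inf_{t:t(2\eta-1)\le0}C_L(\eta,t)-C_L^*(\eta)$. For $\Delta(x)>0$, put
$$H_{L,\gamma}(x)=w(x)\,H_L\Big(\frac12+\frac{h(x)-\gamma}{2w(x)}\Big).$$
His transform $\psi_{L,\gamma}$ is the closed convex envelope on $[0,\sup\Delta)$ of $\mu_{L,\gamma}(\epsilon)=\inf\{H_{L,\gamma}(x):\Delta(x)\ge\epsilon\}$, with $\mu_{L,\gamma}(0)=0$. He left open whether positivity of $H_{L,\gamma}$ makes $\psi_{L,\gamma}$ invertible, and suggested that a condition like (A) is needed when $Z$ is unbounded.

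**Proposition 2.** *Positivity of $H_{L,\gamma}$ does not imply invertibility of $\psi_{L,\gamma}$, even for the least squares loss and sub-Gaussian $Z$. Under (B) or (C), however, $\psi_{L,\gamma}$ is invertible whenever $H_L(\eta)>0$ for all $\eta\ne\frac12$.*

## 4 Conclusions

The optimal surrogate regret bound for example-dependent costs is the value of a one-dimensional variational problem, which can be solved for the standard losses. Conditional tail bounds affect only the constants. Unconditional ones also affect the rate, because the largest noise can sit at the patterns closest to the threshold.

Our optimality statements compare population regrets over all decision functions. They are not lower bounds on the sample complexity of learning. The proof also uses a feature of binary problems: the regret at a misclassified pattern equals the margin there. With more than two actions these quantities differ, and we leave that case open.

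## 5 Proofs

We start with four lemmas. Write $y(x)=\operatorname{sign}(h(x)-\gamma)$ and $A_f=\{x:\Delta(x)>0,\ \operatorname{sign}f(x)\ne y(x)\}$. The first lemma is the standard reduction to conditional risks; compare Scott (2011, Lemmas 1 and 3).

**Lemma 1.** *For every $f$,*
$$\mathcal E(f)=E[1_{A_f}\Delta],\qquad\mathcal E_L(f)\ge E[1_{A_f}\,wH^y(\Delta/w)].$$
*For every measurable $A\subseteq\{\Delta>0\}$ and $\zeta>0$, there is an $f$ with $A_f\supseteq A$ and $\mathcal E_L(f)\le E[1_A\,wH^y(\Delta/w)]+\zeta$.*

*Proof.* The conditional means of $(Z-\gamma)_+$ and $(\gamma-Z)_+$ are $(w+y\Delta)/2$ and $(w-y\Delta)/2$. This gives the formula for $\mathcal E(f)$. It also shows that the conditional surrogate risk of $t$ is $wC_L(\eta,t)$, where $\eta=(1+y\Delta/w)/2$, with $\eta=1/2$ if $w=0$.

For each sign, choose countably many $t$ of that sign whose pairs $(L_1(t),L_{-1}(t))$ are dense among all pairs for that sign. All infima of conditional risks may be taken over these points. Selecting the first point within $\zeta$ of the relevant infimum defines a measurable function of $x$.

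It follows that $\inf_fR_{L_\gamma}(f)=E[wC_L^*(\eta)]$, which is finite because $Ew<\infty$. This gives the lower bound on $\mathcal E_L(f)$. For the last assertion, select among points of the wrong sign on $A$, and among all points elsewhere. □

**Lemma 2.** *The functions $H^y$ are continuous. The functions $G$ and $g$ are continuous and nonincreasing, with values in $[0,H(1)]$. Furthermore:*

1. *Under (N), $wH^y(\Delta/w)\ge\Delta\,g(\sigma/\Delta)$ almost everywhere on $\{\Delta>0\}$.*
2. *For $r\ge0$ and $\zeta>0$, there are $U\in\mathcal N$ and $y=\pm1$ such that $v=E|1+rU|$ satisfies $vH^y(1/v)\le g(r)+\zeta$.*

*Proof.* The infimum of $C_L(\cdot,t)$ over any nonempty set of $t$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. So $H^y$ and $G$ are continuous. The function $m$ is convex and $m_1$-Lipschitz, and $m\ge1=m(0)$. It is therefore nondecreasing, and the stated properties of $g$ follow.

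Under (N), $w/\Delta=E|1+(\sigma/\Delta)yU|$ with $yU\in\mathcal N$. Hence $1\le w/\Delta\le m(\sigma/\Delta)$, which gives (1). Because $\mathcal N$ is closed under shrinking, the values $E|1+rU|$ form an interval with minimum 1 and supremum $m(r)$. Continuity of $H$ gives (2). □

The next lemma makes the constraint in (1) linear. Every measure $\mu$ on $[0,\infty)$ of finite mass $\epsilon$ is the image of Lebesgue measure under a nonincreasing function $r$ on $(0,\epsilon)$. For this $r$ and $t\ge0$,
$$\int(z-t)_+\,\mu(dz)=\int_0^\epsilon(r-t)_+=\sup_{0\le u\le\epsilon}\Big(\int_0^ur-tu\Big).\tag{4}$$
Note that $\Omega$ is bounded, continuous, concave and nondecreasing, and is positive on $(0,\infty)$. Put $\Phi(t)=\sup_{u\ge0}(\Omega(u)-tu)$.

**Lemma 3.** *With this notation, $r\in\mathcal R(\epsilon)$ if and only if*
$$\int(z-t)_+\,\mu(dz)\le\Phi(t)\quad\text{for all }t\ge0.\tag{5}$$

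*Proof.* Necessity follows from (4). Conversely, fix $u\in(0,\epsilon]$ and take $t=\Omega'(u)$. Concavity gives $\Phi(t)=\Omega(u)-tu$, so (4) and (5) imply $\int_0^ur\le\Omega(u)$. □

The last lemma is the main step in proving optimality. Given amounts of regret $e_i$ and of noise $b_i$ that satisfy the composed constraint, it finds probabilities satisfying the two original constraints at once. For a vector $p$, write $p(I)=\sum_{i\in I}p_i$.

We use the following theorem of Frank (1982). *If $F_+$ is submodular and $F_-$ is supermodular on the subsets of $\{1,\dots,n\}$, both are real-valued and vanish at $\emptyset$, and $F_-\le F_+$, then some $p\in\mathbb R^n$ satisfies $F_-(I)\le p(I)\le F_+(I)$ for all $I$.*

**Lemma 4.** *Let $e_i>0$ and $b_i\ge0$, $1\le i\le n$, satisfy $b(I)\le\Omega(e(I))$ for all $I$. For every $\lambda\in(0,1)$ there are $p_i>0$ with*
$$p(I)\le\kappa(e(I)),\qquad\lambda b(I)\le S(p(I))\qquad\text{for all }I.$$

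*Proof.* Let $\kappa_0$ agree with $\kappa$ except that $\kappa_0(0)=0$. It is still concave. For $0\le z\le S(1)$, let $T(z)=\min\{a\in[0,1]:S(a)\ge z\}$. Then $T(0)=0$, and $T$ is convex because $S$ is concave.

A concave function has nonincreasing increments, so $F_+(I)=\kappa_0(e(I))$ is submodular. Likewise, $F_-(I)=T(b(I))$ is supermodular. The hypothesis $b(I)\le S(\kappa(e(I)))$ shows that $F_-$ is well defined and that $F_-\le F_+$. Frank's theorem gives a vector $p'\ge0$ with $p'(I)\le\kappa(e(I))$ and $b(I)\le S(p'(I))$.

To make the entries positive, let $\epsilon=\sum_ie_i$ and $p''_i=e_i\kappa(\epsilon)/\epsilon>0$. Concavity gives $p''(I)\le\kappa(e(I))$. So $p=\lambda p'+(1-\lambda)p''$ satisfies the first inequality. It satisfies the second because $S(p(I))\ge S(\lambda p'(I))\ge\lambda S(p'(I))$. □

### 5.1 Proof of Theorem 1

Let $\Psi_0(\epsilon)$ be the right side of (1), with $\Psi_0(0)=0$. By Lemma 3, it is the infimum of $\int g\,d\mu$ over measures of mass $\epsilon$ satisfying (5). Mixing such measures shows that $\Psi_0$ is convex. Since $0\le\Psi_0(\epsilon)\le H(1)\epsilon$, it is also continuous and nondecreasing.

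*Validity.* Take a distribution satisfying (M) and (N), and any $f$. Let $\mu$ be the image of the measure $\Delta\,dP$ on $A_f$ under $\sigma/\Delta$. Its mass is $\mathcal E(f)$. For $t\ge0$, put $B=A_f\cap\{\sigma>t\Delta\}$ and $u=E[1_B\Delta]$. Then
$$\int(z-t)_+\,\mu(dz)=E[1_B\sigma]-tu\le S(P(B))-tu\le\Omega(u)-tu\le\Phi(t).$$
So $\mu$ satisfies (5). Lemmas 1 and 2 give $\mathcal E_L(f)\ge\int g\,d\mu\ge\Psi_0(\mathcal E(f))$. Hence $\Psi\ge\Psi_0$.

*Optimality.* Let $r\in\mathcal R(\epsilon)$. The step functions $\min(j,\lfloor jr\rfloor/j)$ belong to $\mathcal R(\epsilon)$ and converge to $r$ as $j\to\infty$. Since $g$ is bounded and continuous, it suffices to prove $\Psi(\epsilon)\le\int_0^\epsilon g(r)$ when $r$ takes values $r_1,\dots,r_n$ on intervals of positive lengths $e_1,\dots,e_n$.

Put $b_i=e_ir_i$. Because $r$ is nonincreasing,
$$b(I)\le\int_0^{e(I)}r\le\Omega(e(I)).$$
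Fix $\lambda\in(0,1)$ and $\zeta>0$. Take $p$ from Lemma 4, and take $(U_i,y_i)$ from Lemma 2(2) applied at $\lambda r_i$. Give the pattern $i$ probability $p_i$, and conditionally on it let
$$Z=\gamma+y_i(\Delta_i+\sigma_iU_i),\qquad\Delta_i=e_i/p_i,\qquad\sigma_i=\lambda b_i/p_i.$$
The remaining probability $p_0=1-\sum_{i\ge1}p_i$ is nonnegative, since $\kappa\le1$. If it is positive, assign it to a pattern $0$ with $\sigma=0$ and $Z=\gamma+u_*/p_0$, where $u_*>0$ satisfies $\kappa(u_*)=1$.

For subsets of $\{1,\dots,n\}$, the inequalities in (M) and (N) are the conclusions of Lemma 4. A set containing $0$ satisfies (M) because its right side equals 1. It satisfies the inequality in (N) because the pattern $0$ adds probability and no noise.

Since $\sigma_i/\Delta_i=\lambda r_i$, Lemma 1 with $A=\{1,\dots,n\}$ gives an $f$ with
$$\mathcal E(f)\ge\epsilon,\qquad\mathcal E_L(f)\le\sum_ie_i\big(g(\lambda r_i)+\zeta\big)+\zeta.$$
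Let $\zeta\downarrow0$ and $\lambda\uparrow1$. This proves $\Psi(\epsilon)\le\Psi_0(\epsilon)$ for $\epsilon>0$, and monotonicity gives $\Psi(0)=0$. □

### 5.2 Proof of Theorem 2

(1) By concavity of $\Omega$, the constant $\bar r$ belongs to $\mathcal R(\epsilon)$. This gives the upper bound. The function $g^{**}$ is bounded and convex, hence nonincreasing. For $r\in\mathcal R(\epsilon)$, Jensen's inequality therefore gives $\int_0^\epsilon g(r)\ge\epsilon g^{**}(\bar r)$.

For $b>0$, the affine function $z\mapsto(1-z/b)g(b)$ lies below $g$. Thus $g^{**}(\bar r)\ge(1-\bar r/b)g(b)$, and $b=2\bar r$ gives the leftmost inequality. If $g(\bar r)>0$, continuity provides $b>\bar r$ with $g(b)>0$, so $\Psi(\epsilon)>0$.

If $L$ is calibrated, then $g>0$ everywhere. The convex function $\Psi$ then vanishes only at zero, so it is strictly increasing and unbounded. If $H(\theta)=0$ for some $\theta$, then $g(r)=0$ for large $r$, because $m(r)\ge m_1r-1$. When $\Omega(u)/u\to\infty$, this makes $\Psi$ vanish near zero.

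(2) By (1), it suffices to show that $g^{**}(r)=g(r)$ for large $r$. For convex $g$ this holds for all $r$. In general, let $g_\infty=\lim_{r\to\infty}g(r)$. If $g(r_1)=g_\infty$, the constant $g_\infty$ is a minorant touching $g$ on $[r_1,\infty)$.

Otherwise, for $r>2r_1$, let $\ell$ be a supporting line at $r$ of the restriction of $g$ to $[r_1,\infty)$. It is nonincreasing, and
$$\ell(0)=2\ell(r/2)-\ell(r)\le2g(r/2)-g(r)\longrightarrow g_\infty<g(r_1).$$
For large $r$, therefore, $\ell\le g$ on $[0,r_1]$ as well.

(3) Let $J(u)$ be the expression in braces in (2), and set $J(0)=\lim_{u\downarrow0}J(u)=\int_0^\epsilon g(\Omega')$. The function equal to $\Omega(u)/u$ on $(0,u)$ and to $\Omega'$ on $[u,\epsilon)$ belongs to $\mathcal R(\epsilon)$. Hence $\Psi(\epsilon)\le\inf J$.

Conversely, take $r\in\mathcal R(\epsilon)$ and let $\rho(u)=\int_0^ur$. Let $u_0$ be the length of $\{r>r_0\}$, and put
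$$\ell(u)=\rho(u_0)+r_0(u-u_0),\qquad u_1=\max\{u\in[u_0,\epsilon]:\ell(u)\le\Omega(u)\}.$$
On $[u_0,\epsilon]$, the concave function $\min(\ell,\Omega)$ dominates $\rho$ and agrees with it at $u_0$. Its right derivative $\tilde r$ takes values in $[0,r_0]$. It equals $r_0$ on $(u_0,u_1)$ and $\Omega'$ on $(u_1,\epsilon)$. Applying (4) on $(u_0,\epsilon)$ gives
$$\int_{u_0}^\epsilon(r-t)_+\le\int_{u_0}^\epsilon(\tilde r-t)_+\qquad(t\ge0).$$
On $[0,r_0]$, the concave nonincreasing function $g$ is a uniform limit of functions $g(0)-\sum_jc_j(\cdot-t_j)_+$ with $c_j,t_j\ge0$. Hence $\int_{u_0}^\epsilon g(r)\ge\int_{u_0}^\epsilon g(\tilde r)$. This step is the classical weak majorization inequality (Marshall et al., 2011).

Set $\tilde r=r$ on $(0,u_0)$. Then $\tilde r\ge r_0$ almost everywhere on $(0,u_1)$, and $\int_0^{u_1}\tilde r=\ell(u_1)\le\Omega(u_1)$. If $u_1>0$, Jensen's inequality and monotonicity give $\int_0^{u_1}g(\tilde r)\ge u_1g(\Omega(u_1)/u_1)$. In every case, $\int_0^\epsilon g(r)\ge J(u_1)$. □

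### 5.3 Proof of Proposition 1

For mean-zero $U$,
$$E|1+rU|=1+2E(-rU-1)_+.$$
If $E|U|\le1$, the left side is at most $1+r$. This value is approached as $p\downarrow0$ by taking $U=-1/(2p)$ with probability $p$ and $U=1/(2(1-p))$ otherwise.

If $EU^2\le1$, the Cauchy–Schwarz inequality gives the bound $\sqrt{1+r^2}$. For $r>0$, it is attained when $1+rU$ has mean 1 and takes the two values $\pm\sqrt{1+r^2}$.

For $U\in\mathcal N_q$ and any event $B$,
$$E[1_B|U|]\le\int_0^\infty\min\{P(B),P(q(V)\ge t)\}\,dt=\int_0^{P(B)}q.\tag{6}$$
Take $B=\{-rU>1\}$ and $a=P(B)$. Besides (6), we have $E[-U1_B]\le\frac12E|U|\le\int_0^\tau q$. Therefore
$$E(-rU-1)_+\le r\int_0^{\min(a,\tau)}q-a\le\int_0^\tau(rq-1)_+.$$
The final bound is attained by $U=q(V)(1_{\{V\ge\tau\}}-1_{\{V<\tau\}})$, which belongs to $\mathcal N_q$. □

### 5.4 Proof of Corollary 1

Here $\Omega(u)=\min(1,cu^\alpha)$. Since $\int_\tau^1q>0$, we have $q(\tau)>0$. For $r\ge r_1:=1/q(\tau)$, Proposition 1 gives $m(r)=1-2\tau+r\int_0^1q$.

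(1) Let $L_y(t)=\phi(yt)$ with $\phi$ convex. Such a loss is calibrated if and only if $\phi'(0)$ exists and is negative (Bartlett et al., 2006). Then $C_L(\eta,t)\ge\phi((2\eta-1)t)\ge\phi(0)$ whenever $(2\eta-1)t\le0$. By continuity of $\phi$,
$$H(\theta)=\phi(0)-C_L^*\big(\tfrac{1+\theta}2\big).$$
This function is convex and tends to 0 at 0. So $vH(1/v)$ is convex and nonincreasing, and equals $G(v)$. It follows that $g$ is convex on $[r_1,\infty)$. As $\epsilon\downarrow0$ we have $\bar r=c\epsilon^{\alpha-1}\to\infty$, and Theorem 2(2) gives the result with $W=\epsilon m(\bar r)$.

(2) Every $r\in\mathcal R(\epsilon)$ is at most $c$. The constant $c$ belongs to $\mathcal R(\epsilon)$ when $\epsilon\le1/c$.

(3) Under (B), $m(r)=1+2Cr^\beta/(\beta-1)$ for $r\le r_1$, and $m$ is continuously differentiable. On $(0,r_1)$,
$$g''(r)=\frac{\beta^2(m-1)|G'(m)|}{r^2}\Big(Q(m)-\frac{\beta-1}\beta\Big),\qquad Q(v)=\frac{(v-1)G''(v)}{|G'(v)|},$$
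where $m=m(r)$. With $\theta=1/v$, we have $G'(v)=H(\theta)-\theta H'(\theta)$ and $G''(v)=\theta^3H''(\theta)$. This gives the following values.

| Loss | $H(\theta)$ | $Q(1/\theta)$ |
|---|---|---|
| least squares, truncated or not | $\theta^2$ | $2(1-\theta)$ |
| exponential | $1-\sqrt{1-\theta^2}$ | $\dfrac{1+\sqrt{1-\theta^2}}{1+\theta}$ |
| logistic | $\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)$ | $\dfrac{2}{1+\theta}\cdot\dfrac{\theta^2}{-\log(1-\theta^2)}$ |

Each entry in the last column decreases in $\theta$. So $g''$ changes sign at most once on $(0,r_1)$, and only from negative to positive. Also, $g$ is continuously differentiable on $(0,\infty)$ and convex on $[r_1,\infty)$. Thus Theorem 2(3) applies. □

### 5.5 Proof of Theorem 3

Put $\sigma(x)=E[|Z-h(x)|\mid X=x]$. By (6), condition (E) implies (N) for the family $E|U|\le1$, with $S(a)=\int_0^aq$. For this family $g(r)=G(1+r)$, so Theorem 2(1) gives the lower bound.

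For the upper bound, let $a=\kappa(\epsilon)$, and let $\xi$ be a uniform random sign independent of $V$. On a pattern of probability $a$, set
$$Z=\gamma+y\big(\epsilon/a+\lambda\xi q(aV)\big),\qquad\lambda\in[0,1].$$
Put any remaining probability on a noiseless pattern, as in Section 5.1. Then (M) holds. So does (E), because $|Z-h(X)|$ has the law of $\lambda q(V)1_{\{V<a\}}$.

On the first pattern, $w/\Delta=E\max(1,\lambda aq(aV)/\epsilon)$. This is continuous in $\lambda$, equals 1 at $\lambda=0$, and is at least $\max(1,\bar r)$ at $\lambda=1$. We may therefore choose $\lambda$ and $y$ so that $wH^y(\Delta/w)=\Delta G(\max(1,\bar r))$. Lemma 1 gives the upper bound.

For the asymptotic statement, note that $G(v)\le vH(1/v)\sim kv^{1-s}$. Fix $0<k_0<k$. Since $vH(1/v)$ is positive and continuous, there is a $b\ge0$ with $vH(1/v)\ge k_0(v+b)^{1-s}$ for all $v\ge1$. The right side is decreasing and convex, so it lies below $G$ and $G^{**}$. Letting $k_0\uparrow k$ shows that both are asymptotic to $kv^{1-s}$. □

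### 5.6 Proof of Corollary 2

Condition (A) gives $g(r)\ge k(1+m_1r)^{1-s}$, and the right side is convex. Theorem 2(1) yields
$$\Psi(\epsilon)\ge k\epsilon\big(1+m_1\Omega(\epsilon)/\epsilon\big)^{1-s}.$$
Under (E), we apply this to the class used in Section 5.5. In each case $\Omega(\epsilon)\le K\epsilon^{\alpha'}$ for some $K$, with $\alpha'=\alpha$ under (B) or (C), and $\alpha'=\alpha(1-1/\beta)$ under (E). Thus $\Psi(\epsilon)\ge K'\epsilon^\nu$ on $[0,1]$, where $K'=k(1+m_1K)^{1-s}$. Take $K_2=K'/2$, which forces $\mathcal E(f)<1$, and $K_1=(K')^{-1/\nu}$.

For the converse, let $X$ and $V$ be uniform on $(0,1)$ and let $\xi$ be a uniform sign, all independent. Put
$$\Delta(x)=\alpha^{-1}c^{-1/\alpha}x^{1/\alpha-1}.$$
Since $\Delta$ is nondecreasing, $E[1_A\Delta]\ge\int_0^{P(A)}\Delta=(P(A)/c)^{1/\alpha}$. This is (D).

Set $Z=\gamma+y(X)\Delta(X)+\xi q(V)$ for (B) or (C), and $Z=\gamma+y(X)\Delta(X)+\xi q(X)$ for (E). By symmetry, $w$ does not depend on the sign function $y$. We choose $y$ measurably so that $H^y(\Delta/w)=H(\Delta/w)$. Symmetry also gives $w(x)\ge d(x)$, where $d(x)=\int_0^1q$ in the first case and $d(x)=q(x)$ in the second. The ratio $\Delta/d$ is nondecreasing.

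For $a\in(0,1)$, let $\epsilon=(a/c)^{1/\alpha}$. Lemma 1 with $A=(0,a)$ gives an $f$ with $\mathcal E(f)\ge\epsilon$ and
$$\mathcal E_L(f)\le2k'\epsilon\big(\Delta(a)/d(a)\big)^{s-1}=K''\epsilon^\nu,$$
where $K''$ does not depend on $a$. Letting $a\downarrow0$ rules out every exponent larger than $1/\nu$. □

### 5.7 Proof of Proposition 2

Let $P(X=j)$ be proportional to $e^{-j^2}$ for $j=1,2,\dots$, and let $Z=\gamma+1+\xi X$, with $\xi$ an independent uniform sign. Then $\Delta\equiv1$ and $w(j)=j$. For least squares, $H_{L,\gamma}(j)=1/j>0$, but $\mu_{L,\gamma}$ and $\psi_{L,\gamma}$ vanish on $[0,1)$.

Now assume (B) or (C). Then $w\le\Delta+m_1$ everywhere, with $m_1=\int_0^1q$. Define $\tilde G$ in the same way as $G$, using $\min_yH_L((1+y\theta)/2)$ in place of $H(\theta)$. This function of $\theta$ is positive by hypothesis and continuous by the argument of Lemma 2. Hence $\tilde G$ is positive and nonincreasing. For $\epsilon>0$,
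$$\mu_{L,\gamma}(\epsilon)\ge\epsilon\,\tilde G(1+m_1/\epsilon)\ge\int_0^\epsilon\tilde G(1+m_1/u)\,du.$$
The last expression is continuous and convex in $\epsilon$, and vanishes only at zero. It is therefore a lower bound for $\psi_{L,\gamma}$. Since $\psi_{L,\gamma}$ is convex and vanishes at zero, it is strictly increasing. □
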